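\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\MID}{\operatorname{MID}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Network histograms without an oracle: sharp risk and the choice of bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bandwidth theorem of Olhede and Wolfe bounds the error of a network histogram whose groups are supplied by an oracle. Here we remove the oracle and bound, from both sides, the error of the histogram fitted by maximum likelihood. For any H\"older graphon and $k$ groups, searching over labelings contributes $4(\log k-S)_+/d$ to the mean integrated deviance, up to explicit remainder terms. In this formula $d$ is the average degree and $S$ is the entropy of the node types that the data can distinguish. For a class that contains every nonconstant analytic graphon, the best mean integrated square error has order exactly $1/d$, without the logarithm found in worst-case theory. This order is attained if and only if $k$ is of order $\sqrt d$, and a rule using only the edge count attains it. In dense networks the fitted histogram therefore matches the oracle rate. In sparse networks it cannot, and the oracle's bandwidth loses an unbounded factor.
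\end{abstract}

This article determines how accurate a network histogram is when its groups must be estimated. Olhede and Wolfe~\cite{OW} form this histogram by dividing $n$ nodes into groups of size $h$, chosen to maximize a blockmodel likelihood. Their main theorem concerns a version in which an oracle reveals the latent order of the nodes. For a graphon with gradient bounded by $M$ and edge density $\rho$, it bounds the mean integrated square error by
\begin{equation}\label{eq:OW}
\Bigl\{2M^2\Bigl(\frac hn\Bigr)^2+\frac{M^2}{n}+\frac1{h^2\rho}\Bigr\}\{1+o(1)\}.
\end{equation}
The minimizing bandwidth is $h^*=(2M^2\rho)^{-1/4}\sqrt n$, and the resulting rate is $1/(n\sqrt\rho)$. Oracle calculations of this kind still guide the choice of bandwidth~\cite{SO1,SO2}.

Consistency without the oracle was established in~\cite{WO}, following work on blockmodels with many groups~\cite{CWA}. Gao, Lu and Zhou~\cite{GLZ} showed that least squares estimates the edge probabilities of a dense Lipschitz model at rate $\log n/n$, and that this rate is minimax. Klopp, Tsybakov and Verzelen~\cite{KTV} obtained the integrated error bound $\log(n\rho)/(n\rho)$, in our normalization, using restricted least squares with about $\sqrt{n\rho}$ groups. Gaucher and Klopp~\cite{GK} proved corresponding bounds for restricted maximum likelihood. The tendency of selected groups to fit noise has also been studied for a bounded number of groups~\cite{WB,DMS,AAM}.

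The upper bounds in~\cite{GLZ,KTV,GK} charge $\log k$ per node for the choice among $k$ labels, whatever the graphon, and the accompanying lower bounds concern the worst case. They do not tell us what the search costs for a given graphon, whether the fitted histogram can achieve the rate in~\eqref{eq:OW}, or whether $h^*$ is the right bandwidth for it.

We answer these questions under the assumptions of~\cite{OW}, for the unrestricted estimator defined there. Theorem~\ref{thm:main} shows that the charge per node is $\log k$ minus an entropy of the graphon, and gives its exact coefficient; the oracle bound reappears as a remainder. For regular graphons, Theorem~\ref{thm:reg} deduces the optimal bandwidth and a rate free of logarithms, and Corollary~\ref{cor:auto} attains that rate from the data.

\section{From oracle to fitted histograms}

\subsection{The network model}

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1]$. Given $\xi$, the entries $A_{ij}$, $i<j$, of a symmetric adjacency matrix are independent Bernoulli variables with means
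\[
\Theta_{ij}=\rho f(\xi_i,\xi_j),\qquad \rho=\rho_n.
\]
The graphon $f$ is fixed and symmetric, integrates to one, and is H\"older continuous with exponent $\alpha\in(0,1]$ and constant $M$. Writing $d=n\rho$, we assume throughout that
\[
f_{\min}>0,\qquad \sup_n\rho_nf_{\max}<1,\qquad d/\log n\to\infty.
\]
The last condition is weaker than the requirement $d/\log^3n\to\infty$ of~\cite{OW}.

Positive constants $c,C$ may depend on $f$, on $\sup_n\rho_n$ and on any subscripts shown, and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. All statements hold for $n$ beyond a threshold that does not depend on the bandwidth.

\subsection{The fitted histogram}

For a bandwidth $2\le h\le n$, put $k=\lfloor n/h\rfloor$. Let $\mathcal Z_h$ contain the labelings $z\in\{1,\dots,k\}^n$ with group sizes $h_1=\dots=h_{k-1}=h$ and $h_k=n-(k-1)h$. For a symmetric matrix $X$, let $\bar X^z_{ab}$ be the mean of $X_{ij}$ over $i\ne j$ with $z_i=a$ and $z_j=b$. We also regard $\bar X^z$ as the $n\times n$ matrix with entries $\bar X^z_{z_iz_j}$. With
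\[
\ell(Q)=\sum_{i<j}\{A_{ij}\log Q_{ij}+(1-A_{ij})\log(1-Q_{ij})\},
\]
let $\hat z$ be any maximizer of $\ell(\bar A^z)$ over $\mathcal Z_h$.

Divide $[0,1]$ into consecutive intervals $J_a$ of lengths $h_a/n$, and set $\hat\theta_h=\bar A^{\hat z}_{ab}$ on $J_a\times J_b$. The network histogram is $\hat f_h=\hat\theta_h/\hat\rho$, where $\hat\rho=\binom n2^{-1}\sum_{i<j}A_{ij}$ and $0/0=0$.

\section{Error and resolution in unlabeled networks}

\subsection{Two measures of error}

Let $\sigma$ range over measure-preserving bijections of $[0,1]$, and write $g^\sigma(x,y)=g(\sigma(x),\sigma(y))$. The criterion of~\cite{OW} is
\[
\MISE(h)=\E\,\ISE(h),\qquad \ISE(h)=\inf_\sigma\iint(\hat f_h^\sigma-f)^2.
\]
A likelihood fit is also naturally judged by its deviance. With $K(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, define the mean integrated deviance
\[
\MID(h)=\frac2\rho\,\E\inf_\sigma\iint K(\hat\theta_h^\sigma,\rho f).
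\]
To second order, $2K(\rho t,\rho f)/\rho$ equals $(t-f)^2/\{f(1-\rho f)\}$. Thus MID is a variance-standardized form of MISE.

\subsection{The entropy of node types}

We compare latent positions through the neighborhood distance~\cite{LS,Iss}
\[
D(x,x')=\|f(x,\cdot)-f(x',\cdot)\|_2 .
\]
A node has about $d$ edges, so the natural resolution in this distance is $d^{-1/2}$. Let $\mu(x,r)$ be the Lebesgue measure of $\{y:D(x,y)\le r\}$, let $w(x)=\int_0^1e^{-\sqrt d\,D(x,y)}\,dy$, and define
\[
S=-\int_0^1\log\mu(x,d^{-1/2})\,dx,\qquad \tilde S=-\int_0^1\log w(x)\,dx .
\]
We read $e^S$ as the effective number of distinguishable node types, and $\tilde S$ as a smoothed version of $S$. Our results involve
\[
\Lambda=(\log k-S)_+,\qquad \gamma=2+S-\tilde S .
\]
H\"older continuity gives $\mu(x,r)\ge cr^{1/\alpha}$ for $r\le1$, and clearly $e^{-1}\mu(x,d^{-1/2})\le w(x)\le1$. Hence
\begin{equation}\label{eq:S}
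0\le S\le\tfrac1{2\alpha}\log d+C,\qquad 0\le\tilde S\le S+1,\qquad 1\le\gamma\le S+2 .
\end{equation}

Call $f$ \emph{regular} if it is Lipschitz and $[0,1]$ splits into finitely many intervals, on each of which some function
\[
F(x)=\int_0^1 f(x,y)\phi(y)\,dy,\qquad\|\phi\|_2=1,
\]
is monotone with $\log|F'|$ integrable. The function $\phi$ may differ between intervals. Section~\ref{sec:ex} gives examples. By Lemma~\ref{lem:reg}, a regular graphon has $S=\frac12\log d+O(1)$ and $\gamma=O(1)$.

\subsection{The likelihood gain}

Put $\|X\|^2=\rho^{-1}\sum_{i<j}X_{ij}^2$ for matrices. We describe a labeling by its likelihood gain over the truth, its fitted noise, and its within-bin variation:
\[
G(z)=\ell(\bar A^z)-\ell(\Theta),\quad
T(z)=\sum_{i<j}K(\bar A^z_{ij},\bar\Theta^z_{ij}),\quad
V(z)=\|\bar\Theta^z-\Theta\|^2 .
\]
On the same scale, set
\[
L(h)=\frac{n^2}2\inf_\sigma\iint K(\hat\theta_h^\sigma,\rho f),\qquad
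\beta=\frac{nd}{k^{2\alpha}},\qquad \nu=n\Bigl(\gamma+\frac d{n^\alpha}\Bigr),
\]
so that $\MID(h)=4\,\E L(h)/(nd)$.

The letter $Z$ always denotes a nonnegative function of $(\xi,A)$ with $\E Z\le C\nu$. It may change from line to line, but it never depends on a bandwidth, labeling or rearrangement. Subscripts on $Z$ indicate further parameters on which it and $C$ may depend.

\section{Determining the bandwidth without an oracle}

\subsection{Risk of the fitted histogram}

Let $B(h)=(h/n)^{2\alpha}+n^{-\alpha}+1/(h^2\rho)$. For $\alpha=1$ this is the order of the oracle bound~\eqref{eq:OW}.

\begin{theorem}[Network histogram risk with estimated labels]\label{thm:main}
For every $\epsilon>0$ and all $2\le h\le n$,
\begin{equation}\label{eq:main}
\Bigl|\MID(h)-\frac{4\Lambda}{d}\Bigr|\le\frac{\epsilon\Lambda}{d}+C_\epsilon\Bigl\{B(h)+\frac\gamma d\Bigr\}.
\end{equation}
Moreover $\MID(h)\le C\{\MISE(h)+1/n\}$. Conversely, $\MISE(h)\le C\{\MID(h)+1/n\}$ whenever
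\begin{equation}\label{eq:wide}
h\rho\ge\log(en/h).
\end{equation}
\end{theorem}

\begin{proof}
We combine Propositions~\ref{prop:loss}--\ref{prop:gain} of Appendix~\ref{app}. Take $\epsilon<1$ and put $E=\beta+\nu+k^2$, so that $E\asymp nd\{B(h)+\gamma/d\}$. Inequalities~\eqref{eq:L1} and~\eqref{eq:G3} give
\begin{equation}\label{eq:lower}
\E L(h)\ge(1-2\epsilon)n\Lambda-C_\epsilon(\beta+\nu).
\end{equation}

For the upper bound, insert~\eqref{eq:T}, with $\eta=c_0/4$, into~\eqref{eq:GT}:
\begin{equation}\label{eq:comb}
G(\hat z)\le(1+\epsilon)^2n\Lambda-\tfrac12c_0V(\hat z)+C_\epsilon k^2+Z_\epsilon .
\end{equation}
Comparison with~\eqref{eq:G3} yields $\E V(\hat z)\le(8\epsilon/c_0)n\Lambda+C_\epsilon E$. Since $c_0$ does not depend on $\epsilon$, this says that
\begin{equation}\label{eq:Vsmall}
\E V(\hat z)\le\delta n\Lambda+C_\delta E\qquad\text{for every }\delta>0 .
\end{equation}
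Then~\eqref{eq:T} gives $\E T(\hat z)\le(1+2\epsilon)n\Lambda+C_\epsilon E$. Substitute this into~\eqref{eq:L2}, and apply~\eqref{eq:Vsmall} with $\delta$ equal to $\epsilon$ divided by the coefficient of $V$ there. Since $h/(h-1)\le1+2/h$ and $n\Lambda/h\le2k^2$, we obtain
\[
\E L(h)\le(1+C\epsilon)n\Lambda+C_\epsilon E .
\]
Multiplying both bounds by $4/(nd)$ and rescaling $\epsilon$ proves~\eqref{eq:main}. The comparisons with MISE follow from Lemma~\ref{lem:compare}.
\end{proof}

The term $4\Lambda/d$ is the price of not having an oracle. When there are more groups than distinguishable types, a typical node fits equally well into about $k/e^S$ groups. The theorem shows that the likelihood spends essentially all of this freedom on fitting noise, and that no rearrangement of the axes removes the resulting error. The coefficient $4$ is asymptotically exact whenever $\Lambda/d$ dominates $B(h)+\gamma/d$.

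\subsection{The optimal bandwidth}

For regular graphons we can also match the remainder terms from below. Define
\[
\Phi(h)=\Bigl(\frac hn\Bigr)^2+\frac1{h^2\rho}+\frac1{n\rho}\log\Bigl(1+\frac n{h^2\rho}\Bigr).
\]

\begin{theorem}[Bandwidth selection with estimated labels]\label{thm:reg}
Let $f$ be regular.
\begin{enumerate}
\item[(i)] If $h^2\rho\ge1$, then $\MID(h)\asymp\Phi(h)$ and $\MISE(h)\ge c\Phi(h)$. Under~\eqref{eq:wide}, $\MISE(h)\asymp\Phi(h)$.
\item[(ii)] We have $\min_{2\le h\le n}\MISE(h)\asymp1/(n\rho)$. A sequence of bandwidths attains this order if and only if $h\asymp\sqrt{n/\rho}$.
\item[(iii)] If $h\ge c\sqrt n$ and $h^2\rho/n\to0$, then
\[
\MID(h)=\frac{2+o(1)}{n\rho}\log\frac n{h^2\rho}.
\]
In particular, if $\rho\to0$ and $h\asymp h^*$, then $\MID(h)\sim\log(1/\rho)/(n\rho)$ and $\MISE(h)\ge c\log(1/\rho)/(n\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\alpha=1$ and note that $k^2/d\asymp n/(h^2\rho)$. Lemma~\ref{lem:reg} gives $\gamma=O(1)$ and $\Lambda=\frac12\log(1+k^2/d)+O(1)$. Also $\Phi(h)\ge c/d$, through its first term if $k^2\le d$ and through its last otherwise. Theorem~\ref{thm:main} therefore gives the upper bounds in (i). It gives (iii) as well, because there $B(h)=O(1/d)$ and $\Lambda\to\infty$.

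Now let $R$ denote either risk. By~\eqref{eq:lower}, \eqref{eq:L1}, \eqref{eq:G2} and Lemma~\ref{lem:compare}, for every $h$,
\begin{equation}\label{eq:R}
R\ge c\Bigl\{\frac{\log(1+k^2/d)}d+\frac{\mathbb I(h^2\rho\ge1)}{h^2\rho}\Bigr\}-C\Bigl(\frac1{k^2}+\frac1d\Bigr).
\end{equation}
Lemma~\ref{lem:reg} also gives $R\ge c/k^2$. It follows that $R\ge c/d$: use~\eqref{eq:R} when $k^2/d$ exceeds a sufficiently large constant, and $R\ge c/k^2$ otherwise. The subtracted term in~\eqref{eq:R} is thus at most $CR$, and can be moved to the left. This proves the lower bounds in (i).

The same argument shows that $dR\ge c\{d/k^2+\log(1+k^2/d)\}$ for every $h$. So $dR$ stays bounded only if $k^2\asymp d$, that is, $h\asymp\sqrt{n/\rho}$. Such bandwidths satisfy~\eqref{eq:wide}, since $h\rho\asymp n/h\asymp\sqrt d$, and they have $\Phi(h)\asymp1/d$. This proves (ii).
\end{proof}

If $\rho\asymp1$, then $h^*\asymp\sqrt{n/\rho}$, and the fitted histogram attains the oracle rate $1/n$. This improves on the general guarantee $\log n/n$. It does not conflict with the minimax bound of~\cite{GLZ}, because our constants depend on the regular graphon.

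If $\rho\to0$, the oracle rate is out of reach at every bandwidth. The oracle also recommends bins that are too narrow, by a factor of order $\rho^{1/4}$, and following its advice multiplies the error by at least $c\log(1/\rho)$. The choice $k\asymp\sqrt{n\rho}$, used in~\cite{KTV} to minimize an upper bound, is the only optimal order.

\subsection{A data-driven bandwidth}

The optimal order depends on the model only through $\rho$. We therefore take
\[
\hat h=\min\bigl\{n,\lceil\sqrt{n/\hat\rho}\,\rceil\bigr\},
\]
with $\hat h=n$ if there are no edges.

\begin{corollary}[Automatic selection]\label{cor:auto}
For every Lipschitz $f$,
\[
\E\,\ISE(\hat h)\le\frac Cd\bigl\{1+(\tfrac12\log d-\tilde S)_+\bigr\}\le\frac{C\log d}d .
\]
If $f$ is regular, then $\E\,\ISE(\hat h)\le C/d\le C\min_h\MISE(h)$.
\end{corollary}

\begin{proof}
Inequalities~\eqref{eq:comb} and~\eqref{eq:G1} give $V(\hat z)\le C(n\Lambda+k^2+\beta)+Z$ simultaneously for all $h$. By~\eqref{eq:T} and~\eqref{eq:L2}, the same bound holds for $T(\hat z)$ and $L(h)$.

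On the event $\mathcal E$ of Lemma~\ref{lem:compare} we have $\hat h\asymp\sqrt{n/\rho}$. At this bandwidth~\eqref{eq:wide} holds, $k^2+\beta\le Cn$, and $\Lambda+\gamma\le\frac12\log d-\tilde S+C$ by~\eqref{eq:S}. Since $\E Z\le Cn\gamma$, Lemma~\ref{lem:compare} proves the first claim. The second follows from Lemma~\ref{lem:reg} and Theorem~\ref{thm:reg}.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Regular graphons}

Suppose that $f$ is continuously differentiable on $[0,1]^2$, and that there is no $x$ for which $\partial_xf(x,\cdot)$ vanishes identically. Taking $\phi$ proportional to $\partial_xf(x_0,\cdot)$ makes $F'$ bounded away from zero near $x_0$. By compactness, $f$ is regular.

Next let $f$ be nonconstant and analytic on a neighborhood of $[0,1]^2$. By symmetry its rows are not all equal, so some $F$ is nonconstant. Then $F'$ has finitely many zeros, each of finite order, and again $f$ is regular.

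Neither argument needs distinct rows or monotone degrees. For instance, both cover $f(x,y)=1+\frac12\cos2\pi(x-y)$. Its degree function is constant, so it says nothing about the gradient that the rule of~\cite{OW} seeks to estimate from degrees.

\subsection{Graphons with fewer types}

Let $f$ be Lipschitz. Suppose that $\log\mu(x,r)/\log r$ converges for almost every $x$ as $r\to0$, and let $\delta$ be the integral of the limit. Bounded convergence gives $S=\{\delta/2+o(1)\}\log d$. The same holds for $\tilde S$, because
\[
w(x)\le\mu(x,d^{-1/2}\log^2d)+e^{-\log^2d}\le2\mu(x,d^{-1/2}\log^2d).
\]
For $cd\le k^2\le Cn$, Theorem~\ref{thm:main} therefore gives
\[
\MID(h)=\frac{4\log k-2\delta\log d+o(\log k)}d .
\]
Every $\delta\in[0,1]$ occurs: take $f(x,y)\propto1+(x-1+\delta)_+(y-1+\delta)_+$. The case $\delta=0$ is the Erd\H os--R\'enyi graph. When $\delta<1$ and $h\asymp\sqrt{n/\rho}$, we find $\MISE(h)\asymp\log d/d$. Thus regularity cannot simply be dropped from Theorem~\ref{thm:reg}.

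In very sparse networks no condition on $\mu$ is needed. If $d=n^{o(1)}$ and $h\asymp h^*$, then~\eqref{eq:S} and Theorem~\ref{thm:main} give $\MID(h)\sim\log n/d$ for every Lipschitz graphon.

\section{Discussion}

An ordinary histogram balances smoothing bias against the variance of its bin heights, and so does the oracle network histogram. A histogram fitted to a sparse network meets a different limit first. Once there are more groups than distinguishable node types, further groups serve to arrange noise into apparent structure. For regular graphons this begins at a number of groups proportional to the square root of the average degree, however large the network is.

Our results have several limits. The exact coefficient is obtained for deviance; for square error we obtain orders of magnitude. The upper bound on MISE needs~\eqref{eq:wide}, which holds at the optimal bandwidth, unless the bin heights are capped as in Lemma~\ref{lem:compare}. We have not found the best constant in $h\asymp\sqrt{n/\rho}$. Finally, all statements concern a global maximizer of the likelihood. The lower bounds do not apply to other estimators, and we make no claim about the local searches used in practice.

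\appendix
\section{Auxiliary results for the proofs of Theorems 1 and 2}\label{app}

Number the nodes so that $\xi_1\le\dots\le\xi_n$, and let $I_i=((i-1)/n,i/n]$. The oracle labeling $\tilde z$ has $\tilde z_i=a$ when $I_i\subset J_a$. Put $\Delta=\max_i\sup_{x\in I_i}|\xi_i-x|$. This is the Kolmogorov statistic, so $\Delta\ge1/(2n)$ and $\P(\Delta>t)\le2e^{-2nt^2}$~\cite{Mas}. Consequently
\begin{equation}\label{eq:grid}
|\Theta_{ij}-\rho f|\le C\rho\Delta^\alpha\ \text{ on }I_i\times I_j,\qquad nd\Delta^{2\alpha}\le Z .
\end{equation}

A number is \emph{admissible} if it lies in $[\rho f_{\min},\rho f_{\max}]$, and a matrix is admissible if its entries are. A \emph{$z$-block matrix} is a symmetric matrix whose entries depend only on $(z_i,z_j)$. For such a matrix $Q$ with entries in $(0,1)$,
\begin{equation}\label{eq:block}
\ell(\bar A^z)-\ell(Q)=\sum_{i<j}K(\bar A^z_{ij},Q_{ij})\ge0 .
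\end{equation}
We also use the following union bound. For nonnegative variables $Y_h$ indexed by the bandwidth,
\begin{equation}\label{eq:union}
\log Y_h\le\log\E(Y_h\mid\xi)+Z .
\end{equation}
Indeed, $Z=\log\{1+\sum_hY_h/\E(Y_h\mid\xi)\}$ has mean at most $\log(1+n)$.

Lemma~\ref{lem:cells} below supplies a map $\kappa:[0,1]\to\{1,\dots,m_0\}$, weights $p_l$ with sum at most one, and a step graphon $g(x,y)=g_{\kappa(x)\kappa(y)}$ with values in $[f_{\min},f_{\max}]$, such that
\begin{equation}\label{eq:g}
\|f-g\|_2^2\le64/d,\qquad\int_0^1\log(1/p_{\kappa(x)})\,dx\le S+1 .
\end{equation}
For $u\in\{1,\dots,m_0\}^n$, write $\Theta^u_{ij}=\rho g_{u_iu_j}$ and $H(u)=\sum_i\log(1/p_{u_i})$. Throughout, $\epsilon,\eta\in(0,1)$ are arbitrary.

\begin{proposition}[Loss and likelihood gain]\label{prop:loss}
For all $h$,
\begin{align}
G(\hat z)&\le(1+\epsilon)L(h)+Z_\epsilon,\label{eq:L1}\\
L(h)&\le(1+\epsilon)\frac h{h-1}T(\hat z)+C_\epsilon V(\hat z)+Z_\epsilon.\label{eq:L2}
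\end{align}
\end{proposition}

\begin{proof}
Fix the data and any $\sigma$. Draw independent points $X_i$ uniformly from $\sigma^{-1}(J_{\hat z_i})$, and put $u_i=\kappa(X_i)$. For $i\ne j$, the means $\E_X\log\Theta^u_{ij}$ and $\E_X\log(1-\Theta^u_{ij})$ depend only on $(\hat z_i,\hat z_j)$. We may therefore replace $A$ by $\bar A^{\hat z}$ in $\E_X\ell(\Theta^u)$, which gives
\[
\ell(\bar A^{\hat z})-\E_X\ell(\Theta^u)=\sum_{i<j}\E_XK(\bar A^{\hat z}_{ij},\Theta^u_{ij})\le\frac{n^2}2\iint K(\hat\theta_h^\sigma,\rho g).
\]
The inequality holds because diagonal bins have weight $\binom{h_a}2$ in the sum and $h_a^2/2$ on the right, while the other weights agree. By Lemma~\ref{lem:KL}(ii) and~\eqref{eq:g}, the right side is at most $(1+\epsilon)\frac{n^2}2\iint K(\hat\theta_h^\sigma,\rho f)+C_\epsilon n$.

The laws of the $X_i$ average to the uniform law, so $\E_XH(u)\le n(S+1)$. Lemma~\ref{lem:relabel}, with $N=1$ and $\eta=c_1/2$, then gives
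\[
\E_X\ell(\Theta^u)-\ell(\Theta)\le2n(S+1-\tilde S)+Z\le Z .
\]
Adding the two bounds and taking the infimum over $\sigma$ proves~\eqref{eq:L1}.

For~\eqref{eq:L2}, choose $\sigma$ to move each $I_i$ into $J_{\hat z_i}$. On $I_i\times I_j$ apply Lemma~\ref{lem:KL}(ii) with $a=\bar A^{\hat z}_{ij}$, $p=\bar\Theta^{\hat z}_{ij}$ and $q=\rho f(x,y)$. Integrate and multiply by $n^2/2$. The terms $K(a,p)$ total at most $\frac h{h-1}T(\hat z)$, by the same comparison of weights. The terms $(p-q)^2/\rho$ total at most $2V(\hat z)+Cd+Cnd\Delta^{2\alpha}$, by~\eqref{eq:grid}.
\end{proof}

\begin{proposition}[Limits on overfitting]\label{prop:limit}
There is $c_0\in(0,1)$, independent of $\epsilon$ and $\eta$, such that for all $h$ and $z\in\mathcal Z_h$,
\begin{align}
T(z)&\le(1+\epsilon)n\Lambda+\eta V(z)+C_\epsilon k^2+Z_{\epsilon,\eta},\label{eq:T}\\
G(z)&\le(1+\epsilon)T(z)-c_0V(z)+Z_\epsilon.\label{eq:GT}
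\end{align}
\end{proposition}

\begin{proof}
Fix $z$ and condition on $\xi$. If bin $(a,b)$ contains $N_{ab}$ node pairs, the Chernoff--Hoeffding bound~\cite{Hoe} gives
\[
\P\{N_{ab}K(\bar A^z_{ab},\bar\Theta^z_{ab})>t\mid\xi\}\le2e^{-t}.
\]
The bins are independent, so $\E(e^{T(z)/(1+\epsilon)}\mid\xi)\le e^{C_\epsilon k^2}$. Lemma~\ref{lem:count}, with $k$ equal weights, gives
\[
\log\sum_{z\in\mathcal Z_h}e^{-\eta V(z)/2}\le n(\log k-\tilde S)+k\log n+Z_\eta\le n\Lambda+k^2+Z_\eta .
\]
Here we used $\log k-\tilde S\le\Lambda+\gamma$ and $k\log n\le k^2+n$. Applying~\eqref{eq:union} to $Y_h=\sum_z\exp\{T(z)/(1+\epsilon)-\eta V(z)/2\}$ proves~\eqref{eq:T}.

For~\eqref{eq:GT}, put $u^0_i=\kappa(\xi_i)$ and $e_0=\|\Theta^{u^0}-\Theta\|^2$. By~\eqref{eq:g}, $\E e_0\le32n$ and $\E H(u^0)\le n(S+1)$. Before the nodes are sorted, $H(u^0)$ is a sum of $n$ independent terms in $[0,C\log n]$, so its standard deviation is at most $Cn$. Thus
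\[
e_0\le Z,\qquad H(u^0)-n\tilde S\le Z .
\]

Now fix the data and $z$, and abbreviate $V=V(z)$ and $T=T(z)$. Let $\pi_1,\dots,\pi_N$ be independent and uniform among the permutations that preserve every group of $z$. Put $u^t=u^0\circ\pi_t$ and $Q=N^{-1}\sum_{t=1}^N\Theta^{u^t}$. Then $H(u^t)=H(u^0)$, and $P=\E_\pi Q$ is the $z$-block average of $\Theta^{u^0}$. Block averaging is an orthogonal projection, so
\begin{gather*}
\|P-\bar\Theta^z\|^2\le e_0,\qquad V\le\|P-\Theta\|^2\le V+e_0,\\
W:=\|\Theta^{u^t}-P\|^2=\|\Theta^{u^0}-P\|^2\le2V+2e_0 .
\end{gather*}
In particular $\|\Theta^{u^t}-\Theta\|^2\le6(V+e_0)$, and $\E_\pi\|Q-\Theta\|^2\ge V$ by Jensen's inequality. Averaging Lemma~\ref{lem:relabel} over the permutations gives
\begin{equation}\label{eq:m1}
\E_\pi\ell(Q)-\ell(\Theta)\le-(c_1-12N\eta)V+Z_{N,\eta}.
\end{equation}

Let $s_{ij}$ be the variance of $\Theta^{u^1}_{ij}$ under $\pi_1$. These variances are constant on bins, are at most $C\rho^2$, and sum over $i<j$ to $\rho W$. On the admissible range, the $(i,j)$ term of $\ell$ has second derivative at most $C(A_{ij}+\rho)/\rho^2$ in absolute value. Taylor expansion about $P$, followed by Lemma~\ref{lem:KL}(iii), yields
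\begin{equation}\label{eq:m2}
\ell(P)-\E_\pi\ell(Q)\le\frac C{N\rho^2}\sum_{i<j}(\bar A^z_{ij}+\rho)s_{ij}\le\frac CN(T+W).
\end{equation}
Finally, \eqref{eq:block} and Lemma~\ref{lem:KL}(ii) give $\ell(\bar A^z)-\ell(P)\le(1+\epsilon/2)T+C_\epsilon e_0$. Add this to~\eqref{eq:m1} and~\eqref{eq:m2}. Choosing first $N$ large and then $\eta$ small proves~\eqref{eq:GT} with $c_0=c_1/2$.
\end{proof}

Bounding $T$ by a union over labelings follows~\cite{CWA}. Approximating $P$ by an average of $N$ random terms is Maurey's method~\cite{Pis}.

\begin{proposition}[Attainable likelihood gain]\label{prop:gain}
For all $h$,
\begin{align}
G(\hat z)&\ge-C\beta-Z,\label{eq:G1}\\
\E G(\hat z)&\ge ck^2-C(\beta+\nu)\qquad\text{if }h^2\rho\ge1,\label{eq:G2}\\
\E G(\hat z)&\ge(1-\epsilon)n\Lambda-C_\epsilon(\beta+\nu).\label{eq:G3}
\end{align}
\end{proposition}

\begin{proof}
By~\eqref{eq:grid}, $V(\tilde z)\le C\beta+Z$. Also
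\[
\E\bigl(e^{\ell(\Theta)-\ell(\bar\Theta^{\tilde z})}\mid\xi\bigr)
=\prod_{i<j}\Bigl\{1+\frac{(\Theta_{ij}-\bar\Theta^{\tilde z}_{ij})^2}{\bar\Theta^{\tilde z}_{ij}(1-\bar\Theta^{\tilde z}_{ij})}\Bigr\}\le e^{CV(\tilde z)}.
\]
So~\eqref{eq:block} and~\eqref{eq:union} give $G(\hat z)\ge G(\tilde z)\ge T(\tilde z)-C\beta-Z$, which proves~\eqref{eq:G1}.

Suppose $h^2\rho\ge1$. Given $\xi$, the centered edge count $X$ of an oracle bin has variance $v\asymp N_{ab}\rho\ge1/4$ and fourth moment at most $3v^2+v$. By the Paley--Zygmund inequality, $X^2\ge v/2$ with probability at least $c$. On that event, Lemma~\ref{lem:KL}(iv) shows that the bin contributes at least $X^2/\{2(N_{ab}\rho f_{\max}+|X|)\}\ge c$ to $T(\tilde z)$. There are at least $k^2/2$ bins, and~\eqref{eq:G2} follows.

To prove~\eqref{eq:G3} we construct a labeling that overfits. We may take $\epsilon<1/10$. By~\eqref{eq:G1}, we may also assume that $\Lambda>0$ and that $k$ exceeds any given constant depending on $\epsilon$. The event $\{\Delta\le n^{-1/3}\}$ has probability at least $1-\epsilon$. Off it we use~\eqref{eq:G1}, and on it we condition on $\xi$.

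\emph{Step 1: clusters of interchangeable groups.}
Let $l(a)$ be a value taken by $\kappa$ on $J_a$ that has the largest weight $p_l$. Oracle groups with the same $l(a)$ form a cluster. By Lemma~\ref{lem:cells}, the union of the intervals in a cluster has $D$-diameter at most $4d^{-1/2}+Ck^{-\alpha}$. Average $\rho f$ over products of these unions, and let $\Theta^\circ_{ij}$ be the value on $I_i\times I_j$. This matrix is admissible and constant on pairs of clusters. By Lemma~\ref{lem:cells} and~\eqref{eq:grid},
\begin{equation}\label{eq:base}
\|\Theta^\circ-\Theta\|^2\le C\beta+Z .
\end{equation}

Put $y_a=\log(kp_{l(a)})$. By~\eqref{eq:g}, $\sum_ah_ay_a\ge n(\Lambda-1)$. As $h_ky_k\le2n$, we have $h\sum_{a<k}y_a\ge n(\Lambda-3)$. Among the groups $a<k$, call the $\lfloor(1-\epsilon)(k-1)\rfloor$ with largest $y_a$ \emph{free}. Call all other groups \emph{anchors}; there are at least $\epsilon k$ of them. Let cluster $l$ contain $m_l$ free groups. Since $m_l\log\{m_l/(kp_l)\}\ge-kp_l$,
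\begin{equation}\label{eq:entropy}
h\sum_lm_l\log m_l\ge h\sum_{a\text{ free}}y_a-n\ge(1-2\epsilon)n\Lambda-4n .
\end{equation}

\emph{Step 2: residual vectors.}
Fix a cluster with $m\ge1$ free groups, and a node $i_0$ in it. Put $v_{ij}=\Theta_{ij}(1-\Theta_{ij})$. The rows of $f$ are equicontinuous, so rows close in $D$ are uniformly close. Since $k$ and $n$ are large,
\begin{equation}\label{eq:v}
|v_{ij}/v_{i_0j}-1|\le\epsilon\qquad\text{for all $i$ in the cluster and all $j$.}
\end{equation}
Let $s^2$ be the sum of $v_{i_0j}$ over nodes $j$ in anchors, so that $s^2\ge c\epsilon d$. For a free node $i$, define the vector $X_i$, indexed by anchors $b$, by
\[
X_{ib}=\sum_{j:\tilde z_j=b}(A_{ij}-\Theta_{ij}).
\]

For distinct free nodes $i,i'$ of the cluster, the variables $Y_b=(X_{ib}-X_{i'b})^2$ are independent, with
\[
\E Y_b\asymp h\rho,\qquad\E Y_b^2\le C\{(h\rho)^2+h\rho\},\qquad\sum_b\E Y_b\ge2(1-\epsilon)s^2 .
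\]
Independent nonnegative variables satisfy $\P\{\sum(Y_b-\E Y_b)\le-x\}\le\exp(-x^2/2\sum\E Y_b^2)$, as follows from $e^{-y}\le1-y+y^2/2$. Taking $x=\epsilon\sum\E Y_b$ shows that
\begin{equation}\label{eq:sep}
|X_i-X_{i'}|^2\ge2(1-\epsilon)^2s^2
\end{equation}
except with probability $\exp\{-c_\epsilon\min(k,d)\}$.

Divide the $mh$ free nodes of the cluster, without looking at $A$, into $h$ teams of size $m$. Call a team \emph{separated} if all its pairs satisfy~\eqref{eq:sep}. Each team is separated with probability at least $1-k^2\exp\{-c_\epsilon\min(k,d)\}\ge1-\epsilon$, because $k$ is large and $d/\log n\to\infty$.

\emph{Step 3: relabeling.}
For each free label $a$, draw an independent standard Gaussian vector $\zeta_a=(\zeta_{ab})_b$ indexed by anchors. The $m$ free labels of a cluster take turns. On its turn, label $a$ takes from each team the remaining node that maximizes $\langle\zeta_a,X_i\rangle$. Nodes in anchors keep their labels. This produces $z\in\mathcal Z_h$, and no node leaves its cluster.

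Put $\tau=\sqrt{2\log m}/s$, which tends to zero uniformly. Set $\lambda_{ij}=\lambda_{ji}=\tau\zeta_{z_iz_j}$ if $i$ is free and $j$ is in an anchor, using the $\tau$ of the cluster of $i$. Set $\lambda_{ij}=0$ for all other pairs. Then $\logit Q=\logit\Theta^\circ+\lambda$ defines a $z$-block matrix. With $\omega=\logit\Theta^\circ-\logit\Theta$ and $\Psi$ as in Lemma~\ref{lem:KL}, \eqref{eq:block} gives
\begin{equation}\label{eq:tilt}
G(\hat z)\ge\ell(Q)-\ell(\Theta)=\sum_{i<j}(A_{ij}-\Theta_{ij})(\lambda_{ij}+\omega_{ij})-\sum_{i<j}\Psi_{\Theta_{ij}}(\lambda_{ij}+\omega_{ij}).
\end{equation}

\emph{Step 4: expected gain.}
In the first sum, the part involving $\omega$ has mean zero. The part involving $\lambda$ equals $\tau\sum_i\langle\zeta_{z_i},X_i\rangle$ in each cluster, summed over its free nodes.

When label $a$ chooses among $r$ remaining members of a team, $\zeta_a$ is independent of $A$ and of all earlier choices. The conditional mean of the chosen inner product is therefore nonnegative. The Sudakov--Fernique inequality~\cite{Ver} states that, of two centered Gaussian vectors, the one with larger increment variances has the larger expected maximum. So for a separated team this conditional mean is at least $(1-\epsilon)s\,e_r$, where $e_r$ is the expected maximum of $r$ independent standard normals. As $e_r\sim\sqrt{2\log r}$,
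\[
\sqrt{2\log m}\sum_{r=1}^me_r\ge2(1-\epsilon)m\log m-C_\epsilon m .
\]
The cluster thus contributes at least $2(1-\epsilon)^3hm\log m-C_\epsilon hm$ to the mean of the first sum.

For the second sum, convexity and Lemma~\ref{lem:KL}(i) give
\[
\Psi_{\Theta_{ij}}(\lambda_{ij}+\omega_{ij})\le\tfrac12(1+\epsilon)v_{ij}\lambda_{ij}^2e^{2|\lambda_{ij}|}+C_\epsilon(\Theta^\circ_{ij}-\Theta_{ij})^2/\rho .
\]
The last terms are controlled by~\eqref{eq:base}. In the others, replace $v_{ij}$ by $(1+\epsilon)v_{i_0j}$ using~\eqref{eq:v}. Their sum over the cluster then no longer depends on which nodes were chosen. For standard normal $\zeta$, its mean is
\[
\tfrac12(1+\epsilon)^2hm\,s^2\tau^2\,\E(\zeta^2e^{2\tau|\zeta|})\le(1+\epsilon)^3hm\log m .
\]
Since $2(1-\epsilon)^3-(1+\epsilon)^3\ge1-9\epsilon$, summing over clusters in~\eqref{eq:tilt} and using~\eqref{eq:entropy} gives $\E G(\hat z)\ge(1-C\epsilon)n\Lambda-C_\epsilon(\beta+\nu)$. Rescaling $\epsilon$ completes the proof.
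\end{proof}

The vectors $\zeta_a$ form a random codebook in the sense of Shannon~\cite{Sha}. The teams enforce the exact group sizes.

\begin{lemma}[Bernoulli divergences]\label{lem:KL}
Let $\Psi_p(t)=\log(1-p+pe^t)-pt$. For $a\in[0,1]$ and admissible $p,q$:
\begin{enumerate}
\item[(i)] $\Psi_p(t)\le\frac12p(1-p)t^2e^{|t|}$, and $|\logit p-\logit q|\le C|p-q|/\rho\le C$;
\item[(ii)] $K(a,q)\le(1+\epsilon)K(a,p)+C_\epsilon(p-q)^2/\rho$;
\item[(iii)] $a\le K(a,p)+2p$;
\item[(iv)] $(a-p)^2/\{2\max(a,p)\}\le K(a,p)\le(a-p)^2/\{p(1-p)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\Psi_p(0)=\Psi_p'(0)=0$, $\Psi_p''(0)=p(1-p)\asymp\rho$ and $|\Psi_p'''|\le\Psi_p''$. Part (iv) follows from $\partial_a^2K\ge1/a$ and $\log x\le x-1$.

Convex duality gives $t(a-p)\le K(a,p)+\Psi_p(t)$ for all $t$. Taking $t=1$ proves (iii). For (ii), put $\lambda=\logit p-\logit q$ and write
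\[
K(a,q)=K(a,p)+K(p,q)+\lambda(a-p).
\]
Bound the last term by duality with $t=\lambda/\epsilon$, and apply (i) and (iv).
\end{proof}

\begin{lemma}[Cells of node types]\label{lem:cells}
Averaging $f$ over products of the cells of a finite partition, each of positive measure and $D$-diameter at most $t$, changes it by at most $2t$ in $L^2$. There is such a partition $\kappa$ with $t=4d^{-1/2}$ and $m_0\le Cd^{1/(2\alpha)}$ cells, together with weights satisfying
\[
\sum_lp_l\le1,\qquad p_{\kappa(x)}\ge\tfrac12\mu(x,d^{-1/2}).
\]
In particular, the corresponding average $g$ satisfies~\eqref{eq:g}.
\end{lemma}

\begin{proof}
Averaging in either variable alone changes $f$ by at most $t$ and is a contraction. This proves the first claim.

Put $r=d^{-1/2}$. Choose centers $x_1,x_2,\dots$ successively among the points at distance more than $2r$ from all earlier centers, with $\mu(x_l,r)$ at least half its supremum over those points. The balls of radius $r$ about the centers are disjoint, and have measures $p_l=\mu(x_l,r)\ge cr^{1/\alpha}$. So the process stops after at most $Cr^{-1/\alpha}$ steps.

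Let $\kappa(x)$ index the first center within $2r$ of $x$. The point $x$ was eligible when that center was chosen, whence $p_{\kappa(x)}\ge\mu(x,r)/2$. Each cell contains a neighborhood of its center, and so has positive measure.
\end{proof}

This selection is the one used in the Vitali covering lemma.

\begin{lemma}[Counting good labelings]\label{lem:count}
Let $q_1,\dots,q_m$ be positive with sum at most one. For each $u$ in a subset of $\{1,\dots,m\}^n$, let $Q^u$ be an admissible $u$-block matrix. Then
\[
\log\sum_u\Bigl(\prod_iq_{u_i}\Bigr)e^{-\eta\|Q^u-\Theta\|^2}\le-n\tilde S+m\log n+C_\eta n(1+d\Delta^{2\alpha}).
\]
\end{lemma}

\begin{proof}
Put $x_i=i/n$ and $R=n(1+d\Delta^{2\alpha})$. Fix $u$. For a label $a$ that occurs in $u$, let $\phi_a$ be the step function equal on $I_j$ to the block value $Q^u_{a,u_j}/\rho$. By~\eqref{eq:grid},
\[
d\sum_i\|f(x_i,\cdot)-\phi_{u_i}\|_2^2\le4\|Q^u-\Theta\|^2+CR .
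\]
Let $y_a$ be a grid point whose row of $f$ is nearest to $\phi_a$. Then $D(x_i,y_{u_i})\le2\|f(x_i,\cdot)-\phi_{u_i}\|_2$. Since $\eta t^2/16\ge2t-16/\eta$,
\[
\eta\|Q^u-\Theta\|^2\ge2\sqrt d\sum_iD(x_i,y_{u_i})-C_\eta R .
\]
There are $n^m$ vectors $y$ of grid points. For each, put $F_y(x)=\sum_aq_ae^{-2\sqrt d\,D(x,y_a)}$. Summing over all $y$ and all $u$ bounds the sum in the lemma by
\[
e^{C_\eta R}\sum_y\prod_iF_y(x_i).
\]

The triangle inequality gives $w(x)\ge e^{-\sqrt d\,D(x,y_a)}w(y_a)$. Hence
\[
\int_0^1\frac{F_y(x)}{w(x)}\,dx\le\sum_a\frac{q_a}{w(y_a)}\int_0^1e^{-\sqrt d\,D(x,y_a)}\,dx\le1 ,
\]
and Jensen's inequality yields $\int\log F_y\le-\tilde S$. Finally, $\log F_y$ varies by at most $2M\sqrt d\,n^{-\alpha}\le CR/n$ on each $I_i$. So $\sum_i\log F_y(x_i)\le-n\tilde S+CR$, as required.
\end{proof}

Removing a logarithm by counting only the models near the truth is an idea of Le Cam and Birg\'e; see~\cite{Bir}.

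\begin{lemma}[Likelihood of relabeled step graphons]\label{lem:relabel}
Let $c_1=1/(4f_{\max})$ and $N\ge1$. Simultaneously for all $u^1,\dots,u^N\in\{1,\dots,m_0\}^n$, the matrix $Q=N^{-1}\sum_t\Theta^{u^t}$ satisfies
\[
\ell(Q)-\ell(\Theta)\le-c_1\|Q-\Theta\|^2+2\sum_{t=1}^N\operatorname{pen}(u^t)+Z_{N,\eta},
\]
where $\operatorname{pen}(u)=\eta\|\Theta^u-\Theta\|^2+H(u)-n\tilde S$.
\end{lemma}

\begin{proof}
Let $\Sigma=\sum_ue^{-\operatorname{pen}(u)}$. If $d\le n^\alpha\log n$, then $m_0\log n\le Cn$, and Lemma~\ref{lem:count} gives $\log\Sigma\le Z_\eta$. Otherwise $\log\Sigma\le n\tilde S\le Cn\log n\le C\nu$, so the same conclusion holds.

For each $Q$, the formula for the Hellinger affinity gives
\[
\E\bigl(e^{\{\ell(Q)-\ell(\Theta)\}/2}\mid\xi\bigr)\le\exp\Bigl\{-\frac12\sum_{i<j}\bigl(\sqrt{Q_{ij}}-\sqrt{\Theta_{ij}}\bigr)^2\Bigr\}\le e^{-c_1\|Q-\Theta\|^2/2}.
\]
Therefore
\[
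Y=\sum_{u^1,\dots,u^N}\exp\Bigl[\tfrac12\bigl\{\ell(Q)-\ell(\Theta)+c_1\|Q-\Theta\|^2\bigr\}-\sum_t\operatorname{pen}(u^t)\Bigr]
\]
has conditional mean at most $\Sigma^N$. By~\eqref{eq:union}, $\log Y\le Z_{N,\eta}$. Each exponent is at most $\log Y$, which proves the claim.
\end{proof}

The last step adapts the code-length argument of Barron and Cover~\cite{BC}.

\begin{lemma}[Deviance and square error]\label{lem:compare}
There are an event $\mathcal E$, on which $\hat\rho\asymp\rho$, and a variable $U\ge0$ with $\E U\le C/n$, such that for all $h$:
\begin{enumerate}
\item[(i)] $L(h)/(nd)\le C\ISE(h)+U$;
\item[(ii)] $\ISE(h)\le CL(h)/(nd)+U$ if~\eqref{eq:wide} holds;
\item[(iii)] $\ISE(h)\le U$ off $\mathcal E$.
\end{enumerate}
Part (ii) holds without~\eqref{eq:wide} if $\hat f_h$ is capped at a fixed level $t_0\ge f_{\max}$, with constants depending on $t_0$.
\end{lemma}

\begin{proof}
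Put $t=\max(48,e^2f_{\max})$. Let $\mathcal E$ be the event that $\hat\rho/\rho\in[f_{\min}/2,2f_{\max}]$, and that $\bar A^z_{ab}\le t\rho$ for all bins, all $z\in\mathcal Z_h$ and all $h$ satisfying~\eqref{eq:wide}.

By Chernoff's bound, the first condition fails with probability at most $2e^{-cnd}$, and a given bin violates the second with probability at most $e^{-t\rho h^2/4}\le(en/h)^{-12h}$. For each $h$ there are at most $4(en/h)^{4h}$ possible bins, and $(en/h)^h\ge n$. Thus $\P(\mathcal E^c)\le n^{-6}$.

Both losses are always at most $Cn^4$. Edges with disjoint endpoints are independent, so $\E(\hat\rho/\rho-1)^2\le C/n$. Take $U=C(\hat\rho/\rho-1)^2+Cn^4\,\mathbb I(\mathcal E^c)$.

On $\mathcal E$, each of $\|\hat f_h^\sigma-f\|_2$ and $\|\hat\theta_h^\sigma/\rho-f\|_2$ is at most $C$ times the other plus $C|\hat\rho/\rho-1|$. Parts (i) and (ii) now follow from Lemma~\ref{lem:KL}(iv). For the last claim, first cap $\hat\theta_h$ at $2t_0f_{\max}\rho$. This cannot increase the deviance, and the preceding argument then applies. Capping the normalized result at $t_0$ cannot increase its square error, and on $\mathcal E$ it produces $\min(\hat f_h,t_0)$.
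\end{proof}

\begin{lemma}[Regular graphons]\label{lem:reg}
If $f$ is regular, then $S$ and $\tilde S$ both equal $\frac12\log d+O(1)$. Moreover $\MISE(h)$ and $\MID(h)$ are at least $c/k^2$ for every $h$.
\end{lemma}

\begin{proof}
Let there be $N$ intervals in the definition of regularity, and let $\omega=|F'|$ on each, for the corresponding $F$. Since $D(x,y)\ge|F(x)-F(y)|$ for all $x,y$, a change of variable on any one interval $I$ gives
\[
\int_Ie^{-\sqrt d\,D(x,y)}\omega(x)\,dx\le2/\sqrt d\qquad\text{for every }y\in[0,1].
\]
Hence $\int w\omega\le2N/\sqrt d$. By Jensen's inequality, $\tilde S\ge\frac12\log d-\log(2N)+\int\log\omega$. Together with~\eqref{eq:S}, this proves the first claim.

Next fix one interval, with its $F$ and $\phi$, and a subset $\Omega$ of positive measure on which $|F'|\ge\omega_0>0$. By monotonicity, $\{x\in\Omega:|F(x)-y|\le r\}$ has measure at most $2r/\omega_0$ for every $y$. If a function $\check f$ has at most $k$ distinct rows, then $\check F(x)=\int\check f(x,y)\phi(y)\,dy$ takes at most $k$ values. It follows that $|F-\check F|>\omega_0|\Omega|/(4k)$ on at least half of $\Omega$, and so
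\[
\|f-\check f\|_2^2\ge\|F-\check F\|_2^2\ge c/k^2 .
\]
For MISE, take $\check f=\hat f_h^\sigma$. For MID, take $\check f=\min(\hat\theta_h^\sigma/\rho,f_{\max})$ and note that $K(\hat\theta_h^\sigma,\rho f)\ge K(\rho\check f,\rho f)\ge c\rho(\check f-f)^2$ by Lemma~\ref{lem:KL}(iv).
\end{proof}

\end{document}
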